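# Large-scale systems of obstacle problems with a fixed number of modes need only polylogarithmically many linear solves

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study discretized systems of $m$ interconnected obstacle problems on $n$ mesh points, and more generally Bellman systems in which a controller moves among $m$ modes in an uncontrolled Markov environment. The double obstacle problem with a diagonally dominant M-matrix is a special case with $m=2$. We assume that all transition rules are dominated by one substochastic matrix $P$ with $\|(I-P)^{-1}\|_\infty\le T$. For every fixed $m$, we prove that $\mathcal O(\Gamma^{20m})$ sparse M-matrix systems suffice to compute a policy that is $\varepsilon$-optimal in the maximum norm, where $\Gamma$ is logarithmic in $n$, $T$, $1/\varepsilon$ and the size of the rewards. No symmetry, convexity of the rewards or lower bound on the switching costs is required. Combined with known linear solvers, this gives a randomized algorithm whose expected number of arithmetic operations is almost linear in the size of the problem, up to a power of $\Gamma$.

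*Keywords:* Interconnected obstacles, double obstacle problem, optimal switching, M-matrix, penalty method, complexity.

## 1. Introduction

Systems of obstacle problems describe decisions that can be revised many times, such as running a power plant, managing a store or trading under transaction costs. A standard model is the following.

**Problem 1.1.** *Find functions $u_1,\dots,u_m$ such that*
$$\min\Big\{\mathcal Lu_i-g_i,\ \ u_i-\max_{j\ne i}(u_j-k_{ij})\Big\}=0,\qquad i=1,\dots,m,$$
*where $\mathcal L$ is a linear elliptic or parabolic operator and $k_{ij}$ is the cost of switching from mode $i$ to mode $j$.*

When $m=2$, the difference $u_1-u_2$ solves a double obstacle problem (cf. [5]). When $m\ge3$, there is in general no such reduction.

We work with a finite-dimensional problem that contains the monotone discretizations of Problem 1.1. There are $n$ *sites* $s$ and $m$ *modes* $i$, and a pair $z=(s,i)$ is called a *node*. Each node has between $1$ and $d$ *actions*. An action $a$ at $z$ has a reward $r_a(z)$ and a non-negative transition row $P_a(z,\cdot)$.

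**Problem 1.2.** *Find $v\in\mathbb R^{mn}$ such that, at every node $z$,*
$$\min_a\{v(z)-(P_av)(z)-r_a(z)\}=0. \tag{1}$$

Our structural assumption, stated in Section 2, is that an action may change the mode or end the process, but cannot steer the site. This reflects the fact that all modes in Problem 1.1 share the operator $\mathcal L$. Such models are also called Markov decision processes with exogenous inputs [15].

Our starting point is the work of Wang [17]. He approximates a discretized double obstacle problem by an interior penalty equation, proves an $\mathcal O(\mu^{1/2})$ error bound, and reduces each Newton step to a sparse M-matrix system. His aim is to make full use of this structure in large-scale problems, including unsymmetric ones. This leaves the question of how many such linear systems are needed. We ask it for the whole class of systems of which the double obstacle problem is the two-mode case.

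Several results bear on this question. For a single obstacle and a symmetric Laplacian, Chen, Peng and Wang [4] give a nearly linear time algorithm. For a single obstacle and a symmetric M-matrix, Vladu [16] proves that $\widetilde{\mathcal O}(n^{1/3})$ interior point iterations suffice. Further recent work on M-matrix scaling and on Newton steps for complementarity problems is in [7, 9]. Active set methods have been observed to double their iteration counts with each mesh refinement [10]. Penalty schemes for interconnected obstacles are analyzed in [13].

The best published bounds known to us for Problem 1.2 with $m\ge3$ are those for general Markov decision processes. Up to logarithms, they are $T$ steps of value or policy iteration [12], where $T$ is the expected horizon, or $\sqrt n$ linear solves in an interior point method [6]. Both grow polynomially under mesh refinement.

We prove that, for fixed $m$ and under Assumptions A1 and A2 below, the number of M-matrix systems can be made polylogarithmic in all the other parameters (Theorem 4.1). The difficulty specific to systems is that an optimal trajectory may switch about $T$ times. Errors made at contact points can therefore add up, which the maximum principle rules out for a single double obstacle problem.

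Our method is an induction on $m$. We run a reference policy, the *guide*, alongside the controller and treat it as part of the environment. While the controller is away from the guide, only $m-1$ modes are open to it. Choosing when to be away is a packing problem, which we solve by adaptively chosen penalties.

Some ingredients are borrowed. Lemma 2.1 and the use of flows are standard [12]. Lemma 2.2 combines multiplicative increments as in [8] with a balancing argument familiar from prophet inequalities [14]. Theorem 2.3 uses the multiplicative weights approach to packing [2, 11]. Reducing the width when two paths collide has an analogue for branching programs [3].

Section 2 develops the penalty method. Section 3 constructs the guides and proves that the error can be halved. Section 4 assembles the algorithm and bounds its cost, and Section 5 gives examples.

## 2. The penalty method

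Let $e$ denote a vector of ones. Inequalities between vectors, or between a vector and a scalar, are componentwise. We make the following assumptions.

**A1.** A non-negative $n\times n$ matrix $P$ with $Pe\le e$ is given such that, for all $s,s',i$ and $a$,
$$\sum_{j=1}^m P_a\big((s,i),(s',j)\big)\le P(s,s').$$

**A2.** $I-P$ is non-singular, and $G:=(I-P)^{-1}$ satisfies $\|G\|_\infty\le T$ for a given $T\ge1$.

We call an instance of Problem 1.2 satisfying A1 and A2 a *system*. Write $\mathcal Bw=\max_a(r_a+P_aw)$. A *policy* $\pi$ assigns a probability distribution on the actions to each node. It has averaged rewards $r_\pi$, transition matrix $P_\pi$ and value $v_\pi=(I-P_\pi)^{-1}r_\pi$. It is *greedy* for $w$ if $r_\pi+P_\pi w=\mathcal Bw$.

**Lemma 2.1.** *A system has a unique solution $v^*$. It equals $\max_\pi v_\pi$ and is attained by a deterministic policy. Every policy satisfies $\|(I-P_\pi)^{-1}\|_\infty\le T$. Moreover, the following hold for $\xi\ge0$.*

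1. *If $w\le r_\pi+P_\pi w+\xi$, then $w\le v_\pi+T\xi$. If $\mathcal Bw\le w+\xi$, then $v^*\le w+T\xi$.*
2. *If $w\le\mathcal Bw$, then a greedy policy for $w$ has value at least $w$. This applies to the componentwise maximum of the values of finitely many policies.*
3. *Replacing every $r_a$ by $r_a+P_ah-h$ replaces every $v_\pi$ by $v_\pi-h$.*

*Proof.* The vector $b(s,i)=(Ge)(s)$ satisfies $1\le b\le T$ and $P_ab\le b-e\le(1-1/T)b$. Hence $0\le(I-P_\pi)^{-1}$ and $(I-P_\pi)^{-1}e\le b$, and $\mathcal B$ is a contraction in the maximum norm weighted by $b$. Item 1 follows on multiplying by $(I-P_\pi)^{-1}$, using a greedy policy for $v^*$ in its second part. The same multiplication gives $v^*\ge v_\pi$, with equality for that greedy policy. Item 2 follows from Item 1 and the monotonicity of $\mathcal B$. Item 3 is immediate. □

We call the operation in Item 2 *merging* policies, and that in Item 3 *shifting by $h$*. A policy is *$\zeta$-optimal* if $v_\pi\ge v^*-\zeta$. An *inner call* is the computation of a $\zeta$-optimal policy for a system with $m-1$ modes. When $m=1$ an inner call is void.

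In the rest of this section we assume that each node $(s,1)$ has, besides at least one other action, an *idle* action that moves to $(s',1)$ with probability exactly $P(s,s')$. We write $u_\sigma=v_\sigma(\cdot,1)$ and $u^*=v^*(\cdot,1)$, and let $u_0$ be the value in mode 1 of always idling. The first step is to obtain a logarithmic fraction of the possible gain $u^*-u_0$.

**Lemma 2.2.** *Suppose $u^*-u_0\le B$. Let $0<\zeta\le B$ and $K=\lceil\log_2(B/\zeta)\rceil+1$. With $K$ inner calls of tolerance $\zeta$ and $\mathcal O(K)$ linear solves, one can find a policy $\sigma$ such that*
$$u^*-u_0\le 2K(u_\sigma-u_0)+2T\zeta. \tag{2}$$

*Proof.* After shifting by $h(s,i)=u_0(s)$, the idle reward and $u_0$ are zero.

Let $\eta$ be a policy that never idles. Partition $P_\eta$ and $r_\eta$ into blocks indexed by $1$ for mode 1 and by $+$ for the other modes, and put
$$g_\eta=r_1+P_{1+}(I-P_{++})^{-1}r_+,\qquad M_\eta=P_{11}+P_{1+}(I-P_{++})^{-1}P_{+1}.$$
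Thus $g_\eta+M_\eta u$ is the value of following $\eta$ until the next visit to mode 1 and then receiving $u$. Since $v^*\ge r_\eta+P_\eta v^*$ and $u^*\ge0$, we have $g_\eta\le g_\eta+M_\eta u^*\le u^*\le B$.

Let $p\ge0$, $u=Gp$ and $\hat u(s,i)=u(s)$. By A1, $(P_\eta\hat u)(s,i)\le(Pu)(s)=u(s)-p(s)$. The rows indexed by $+$ give $(I-P_{++})^{-1}P_{+1}u\le\hat u_+$, and then the rows of mode 1 give $M_\eta u\le u-p$. Hence $C_\eta:=(I-M_\eta)G$ satisfies
$$C_\eta p\ge p\ge0\qquad\text{for all }p\ge0. \tag{3}$$
We regard $p$ as a penalty rate and $C_\eta p$ as the total penalty for one excursion from mode 1.

Fix the values in mode 1 at $Gp$. The remaining equations of (1) form a system with $m-1$ modes. One inner call, followed by the best choice of a non-idle action in mode 1, gives a policy $\eta$ such that
$$g_\eta-C_\eta p\ \ge\ g_{\eta'}-C_{\eta'}p-\zeta\qquad\text{for every non-idling }\eta'. \tag{4}$$

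Start from $p_0=\zeta e$. For $k=0,\dots,K-1$, compute $\eta_k$ satisfying (4) with $p=p_k$. Set $t_k=p_k$ at the sites where $g_{\eta_k}>C_{\eta_k}p_k$, set $t_k=0$ elsewhere, and let $p_{k+1}=p_k+t_k$.

By (3), a penalty is doubled only while it is less than $B$. So each site has a round $k$ in which its penalty is not doubled. At that site, (3) and (4) give
$$g_{\eta'}-C_{\eta'}p_K\le g_{\eta'}-C_{\eta'}p_k\le\zeta\qquad\text{for every non-idling }\eta'.$$
Let $w$ equal $Gp_K$ in mode 1 and solve (1) exactly in the other modes. The last inequality and $PGp_K\le Gp_K$ show that $\mathcal Bw\le w+\zeta$. By Lemma 2.1,
$$u^*\le Gp_K+T\zeta\le\sum_{k<K}Gt_k+2T\zeta. \tag{5}$$

We now realize half of each term $Gt_k$. Fix $k$ and drop the subscripts $k$ and $\eta_k$. Put $\theta=t/g$ where $t>0$ and $\theta=0$ elsewhere. Where $t>0$ we have $t\le Ct\le Cp<g$. Thus $0\le\theta\le1$, $\theta g=t$ and $\theta\,Ct\le t$, with products taken componentwise.

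Let $\sigma_k$ agree with $\eta_k$, except that at $(s,1)$ it idles with probability $1-\theta(s)$. For $h=Gt/2$,
$$\theta(g+Mh)+(1-\theta)Ph-h=\theta g-\tfrac12\theta\,Ct-\tfrac12(1-\theta)t\ge0. \tag{6}$$
Extend $h$ to the other modes by solving the linear equations of $\eta_k$ there. Then (6) and Lemma 2.1 give $u_{\sigma_k}\ge Gt_k/2$. Merging the $\sigma_k$ and using (5) proves (2). □

Using Lemma 2.2, we can recover nearly all of the gain.

**Theorem 2.3.** *Suppose $u^*-u_0\le B$. Let $0<\delta\le B$ and $\zeta=\delta/(16T)$, and let $K$ be as in Lemma 2.2. A policy $\sigma$ with $u_\sigma\ge u^*-\delta$ can be found with*
$$\mathcal O\big((B/\delta)^2K^3\log^2(2n)\big)$$
*linear solves and inner calls of tolerance $\zeta$.*

*Proof.* Shift so that the idle reward is zero. We first obtain the estimate on average. Let $\nu\ge1/(2n)$ be a probability vector on the sites, also viewed as a vector on the nodes supported in mode 1. Put $\omega^\top=\nu^\top G$.

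Let $x_\sigma(z,a)$ be the expected number of times that $\sigma$, started from $\nu$, uses $a$ at $z$. This *flow* satisfies
$$\sum_a x(z',a)-\sum_{z,a}x(z,a)P_a(z,z')=\nu(z')\qquad\text{for all }z'. \tag{7}$$
Conversely, let $x\ge0$ satisfy (7), and let $\sigma$ choose actions in proportion to $x(z,\cdot)$, arbitrarily where this vanishes. Multiplying (7) by $v_\sigma$ gives
$$\nu^\top v_\sigma=\sum_{z,a}x(z,a)r_a(z). \tag{8}$$
By A1, the expected number of visits to site $s$ is at most $\omega(s)$. Hence the *load*
$$\ell_\sigma(s)=1-x_\sigma((s,1),\mathrm{idle})/\omega(s)$$
lies in $[0,1]$.

Put $\rho=2K$, $\gamma=\delta/(8B)$, $\kappa=\gamma/(2\rho)$ and $J=\lceil\kappa^{-2}\ln(n+1)\rceil$. In round $j=1,\dots,J$ we have weights $q_j\ge0$ with $e^\top q_j\le1$, specified below. Give the idle action the reward $\lambda_j=Bq_j/\omega$.

This raises the value in mode 1 of any policy by an amount between $0$ and $G\lambda_j$, and that of always idling by exactly $G\lambda_j$. So Lemma 2.2 applies to the modified system with the same $B$. Let $\sigma_j$ be the resulting policy and $\tilde u_j$ its modified value in mode 1. Then
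$$\bar u_j:=G\lambda_j+\rho(\tilde u_j-G\lambda_j)+2T\zeta\ \ge\ u^*.$$
Put $y_j=\rho\ell_{\sigma_j}-e$. Since $\nu^\top G\lambda_j=Bq_j^\top e$ and $\nu^\top\tilde u_j=\nu^\top u_{\sigma_j}+Bq_j^\top(e-\ell_{\sigma_j})$, we have
$$\nu^\top\bar u_j=\rho\,\nu^\top u_{\sigma_j}-Bq_j^\top y_j+2T\zeta. \tag{9}$$

We choose
$$q_j(s)=\frac{W_j(s)}{1+\sum_{s'}W_j(s')},\qquad W_j(s)=\prod_{j'<j}\big(1+\kappa y_{j'}(s)/\rho\big).$$
This is the multiplicative weights rule for $n+1$ experts with gains in $[-\rho,\rho]$, one of whom always gains zero. Its average gain is at least that of the best expert minus $\rho(\kappa+\ln(n+1)/(\kappa J))$; see [2]. Therefore
$$\frac1J\sum_jq_j^\top y_j\ge\alpha-1-\gamma,\qquad \alpha:=\max\Big\{1,\ \max_s\frac\rho J\sum_j\ell_{\sigma_j}(s)\Big\}. \tag{10}$$

Let $x_0$ be the flow of always idling, and put
$$x=x_0+\frac{\rho}{J\alpha}\sum_j(x_{\sigma_j}-x_0).$$
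This vector satisfies (7), and it is non-negative by the definition of $\alpha$. By (8), its policy $\sigma$ satisfies $\alpha\,\nu^\top u_\sigma=(\rho/J)\sum_j\nu^\top u_{\sigma_j}$. Let $\bar u\ge u^*$ be the mean of the $\bar u_j$. From (9), (10) and $\nu^\top u_\sigma\le B$ we obtain
$$\nu^\top\bar u\le\alpha\,\nu^\top u_\sigma-B(\alpha-1)+\delta/4\le\nu^\top u_\sigma+\delta/4. \tag{11}$$

To pass to the maximum norm, keep a set $D$ of unfinished sites, initially all of them. Take $\nu$ to be the mean of the uniform distributions on $D$ and on all sites. The vector $\bar u-u_\sigma$ is non-negative, and by (11) its mean over $D$ is at most $\delta/2$. Hence $\bar u-u_\sigma\le\delta$ on at least half of $D$. Remove these sites and repeat. After $\mathcal O(\log 2n)$ repetitions $D$ is empty, and merging the policies found completes the proof. □

## 3. Convergence

A general system has no idle action. We create one by making a guide part of the environment.

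By A1, two walkers that follow different policies from the same node can be run along a common path of sites. At each step, draw the next site $s'$ from $P(s,\cdot)$; if none is drawn, both die. Given $s'$, the walkers move independently. A walker at $z$ with policy $\pi$ moves to a node $z'$ at site $s'$ with probability $P_\pi(z,z')/P(s,s')$, and otherwise dies. The *lifetime* of a walker is its number of visits to nodes, counting the initial one at time $0$.

Fix a deterministic optimal policy $a^*$, with walker $Z_t$. Let the other walker follow a guide policy $\pi$ and have lifetime $\vartheta$. Define the positive linear operator
$$(\mathcal K_\pi h)(z)=\mathbb E_z\,h(Z_\vartheta),$$
where all functions vanish on a dead walker.

**Lemma 3.1.** *Let a system have solution $V$. Let $\pi$ satisfy $V-v_\pi\le B$, and let $0<\delta\le B$. Given a policy $\sigma$, one application of Theorem 2.3 to a system with $mn$ sites and $m$ modes yields a policy $\sigma'$ such that*
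$$V-v_{\sigma'}\le\mathcal K_\pi(V-v_\sigma)+\delta. \tag{12}$$

*Proof.* Put $w=v_\sigma$. We define a *pair system* whose sites are the original nodes $y$, with $P_\pi$ in the role of $P$. Its nodes are the pairs $(y,z)$ of original nodes at the same original site. Number its modes so that $(y,y)$ is in mode 1.

For $y,z$ at site $s$ and $y',z'$ at site $s'$ with $P(s,s')>0$, an action $a$ of $z$ has
$$\hat P_a\big((y,z),(y',z')\big)=\frac{P_\pi(y,y')P_a(z,z')}{P(s,s')},$$
and all other entries are zero. Its reward includes the payment $w$ if the guide dies and the controller survives:
$$\hat r_a(y,z)=r_a(z)+\sum_{z'}\Big(P_a(z,z')-\sum_{y'}\hat P_a\big((y,z),(y',z')\big)\Big)w(z').$$
The coefficients of $w$ are non-negative by A1. At $(y,y)$ we add an idle action with reward $r_\pi(y)$, which moves to $(y',y')$ with probability $P_\pi(y,y')$.

The pair system satisfies A1 and A2 with the same $T$, and $u_0=v_\pi$. If $h\ge w$ and $U(y,z)\le h(z)$ for all pairs, then every action of the pair system, including the idle one, satisfies
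$$(\hat r+\hat PU)(y,z)\le(\mathcal Bh)(z). \tag{13}$$
Taking $h=V$ and $U(y,z)=V(z)$, Lemma 2.1 gives $u^*\le V$. Thus $u^*-u_0\le B$, and Theorem 2.3 applies.

In the pair system, the policy $a^*$ started at $(z,z)$ has value
$$\mathbb E_z\Big[\sum_{t<\vartheta}r_{a^*}(Z_t)+w(Z_\vartheta)\Big]=V(z)-\mathcal K_\pi(V-w)(z),$$
by optional stopping. Hence $u^*\ge V-\mathcal K_\pi(V-w)$.

Now let $U$ be the value of the policy returned by Theorem 2.3, and put $h(z)=\max\{w(z),\max_yU(y,z)\}$. Then $h\ge u^*-\delta$. By (13) and $w\le\mathcal Bw$, we also have $h\le\mathcal Bh$. A greedy policy for $h$ therefore satisfies (12). □

Estimate (12) is useful only if the optimal walker cannot outlive many guides in succession. We obtain such guides by rewarding survival on a sequence of time scales.

Call a system *normalized* if $0\le v^*\le1$ and each node has a *stop* action with zero reward and zero row. Let $L$ be the least positive integer with $2^L\ge640LT$, so that $L=\mathcal O(\log2T)$. Put
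$$\Lambda=80L,\qquad \beta_L=1-2^{-L},\qquad \beta_k=\beta_{k+1}^2\quad(0\le k<L).$$
Then $1/2\le\beta_1\le\exp(-1/2)<5/8$ and $\beta_0<1/2$.

Given a normalized system, let $\Sigma_k$ be the system with rewards $(1-\beta_k)\Lambda+\beta_kr_a$ and rows $\beta_kP_a$, with the same $P$. Denote its policy values by $v^k_\pi$ and its solution by $V_k$.

Put $c_a=v^*-r_a-P_av^*\ge0$ and $Q=(I-\beta_kP_\pi)^{-1}$. Direct substitution gives
$$v_\pi^k-v^*=(1-\beta_k)Q(\Lambda e-v^*)-\beta_kQc_\pi. \tag{14}$$
Let $\tau_\pi$ be the lifetime under $P_\pi$, so that $(1-\beta_k)Qe=1-\mathbb E\beta_k^{\tau_\pi}$. Then (14) implies
$$-1\le v_\pi^k-v^*-\Lambda\big(1-\mathbb E\beta_k^{\tau_\pi}\big)+\beta_kQc_\pi\le0. \tag{15}$$
Taking a policy with $c_\pi=0$ in (14), and using the upper bound in (15), we get
$$v^*\le V_k\le\Lambda+1. \tag{16}$$

**Lemma 3.2.** *Let $1\le l\le L$, and let $\pi_k$ be $1$-optimal for $\Sigma_k$ for each $0\le k<l$. Let $\hat\pi_k$ be the policy of $\Sigma_l$ that follows $\pi_k$ with probability $\beta_k/\beta_l$ at each step and otherwise stops. Then $V_l-v^l_{\hat\pi_k}\le2\Lambda+2$. Moreover, with the operators $\mathcal K$ taken in $\Sigma_l$, there is a vector $H$ such that*
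$$1\le H\le\bar H:=16L^2(2\Lambda+1),\qquad \min_{k<l}\mathcal K_{\hat\pi_k}H\le H-1. \tag{17}$$

*Proof.* In $\Sigma_l$, the policy $\hat\pi_k$ has transition matrix $\beta_kP_{\pi_k}$ and reward at least $\beta_kr_{\pi_k}$. Its value is therefore at least $v^k_{\pi_k}-\Lambda\ge-1-\Lambda$. Together with (16), this proves the first claim.

*Construction of $H$.* Let $a^*$ be the fixed optimal policy of $\Sigma_l$. Its walker $Z_t$ has transition matrix $\beta_lP_{a^*}$. Mark each of its visits independently with probability $\chi(Z_t)$, where $\chi=\min\{1,c_{a^*}\}$. Cut the trajectory into *blocks* immediately after each marked visit.

By (15) and (16), $(I-\beta_lP_{a^*})^{-1}c_{a^*}\le\Lambda/\beta_l\le2\Lambda$. So the expected number of blocks is at most $2\Lambda+1$. Conditionally on the history at its start, each block has expected length at most $T$.

Let $\psi_t$ be the sum of $\log_2(2b)$ over the blocks, where $b$ is the number of visits of the block at times $\ge t$, and blocks with $b=0$ are omitted. Then $\psi_t$ is non-increasing in $t$. By Jensen's inequality, $\Psi(z):=\mathbb E_z\psi_0$ satisfies
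$$1\le\Psi\le(2\Lambda+1)\log_2(2T)\le(2\Lambda+1)L.$$

Let $\tau$ be the length of the first block, and let $\vartheta_k$ be the lifetime of the guide $\hat\pi_k$. If $\vartheta_k\ge\tau/2$, then $\psi_{\vartheta_k}\le\psi_0-1$. The strong Markov property of the coupled process gives
$$\mathcal K_{\hat\pi_k}\Psi(z)=\mathbb E_z\psi_{\vartheta_k}\le\Psi(z)-\mathbb P_z(\vartheta_k\ge\tau/2). \tag{18}$$
Put $H=16L\Psi$. It remains to show that, for every $z$, the probability in (18) is at least $1/(16L)$ for some $k<l$.

*Comparison of lifetimes.* The first block is a trajectory of the policy $\bar\pi$ of the normalized system that stops with probability $f=1-\beta_l(1-\chi)$ and otherwise plays $a^*$. We have $(1-\chi)c_{a^*}\le\chi\le f$ and $c_{\rm stop}=v^*\le1$. Hence $c_{\bar\pi}\le2f\le2(I-P_{\bar\pi})e$, and so
$$(I-\beta_kP_{\bar\pi})^{-1}c_{\bar\pi}\le(I-P_{\bar\pi})^{-1}c_{\bar\pi}\le2.$$
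Write $\tau_k=\tau_{\pi_k}$. Applying (15) to both sides of $v^k_{\pi_k}\ge v^k_{\bar\pi}-1$ gives
$$\mathbb E\beta_k^{\tau_k}\le\mathbb E\beta_k^{\tau}+4/\Lambda. \tag{19}$$

We may realize $\vartheta_k$ as $\min\{\tau_k,X\}$, where $X$ is independent of everything else and $\mathbb P(X>t)=\beta_k^t$ for integers $t\ge0$. Then $\mathbb P(X\ge x)\ge\beta_k^x$ for real $x>0$. Also, $\beta_k^{\tau/2}-\beta_k^{\tau_k}<0$ when $\tau_k<\tau/2$. Using these facts and (19),
$$\mathbb P(\vartheta_k\ge\tau/2)\ge\mathbb E\big[\beta_k^{\tau/2}\mathbf 1_{\{\tau_k\ge\tau/2\}}\big]\ge\mathbb E\big[\beta_k^{\tau/2}-\beta_k^{\tau_k}\big]\ge\mathbb E\big[\beta_{k+1}^{\tau}-\beta_k^{\tau}\big]-\frac4\Lambda.$$

The right-hand side telescopes when summed over $k<l$. Since $\mathbb P(\tau>t)\le\beta_l^t$, we have $\mathbb E\beta_l^\tau\ge\beta_l/(1+\beta_l)\ge1/3$. Furthermore, $\beta_0^\tau=\beta_1^{2\tau}\le\frac58\beta_l^\tau$. Therefore
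$$\sum_{k<l}\mathbb P(\vartheta_k\ge\tau/2)\ge\frac38\cdot\frac13-\frac{4L}{\Lambda}=\frac18-\frac1{20}>\frac1{16}.$$
There are at most $L$ terms, so (17) follows. □

The vector $H$ is used only in the analysis. We can now reduce the error by a fixed factor.

**Theorem 3.3.** *A $3/8$-optimal policy of a normalized system can be found with $\mathcal O(L^6)$ applications of Lemma 3.1, each with $B=2\Lambda+2$ and $\delta=1/(16\bar H)$.*

*Proof.* We compute policies $\pi_0,\dots,\pi_L$ in turn.

In $\Sigma_0$, the operator $\mathcal B$ contracts the maximum norm by $\beta_0<1/2$, and $0\le\mathcal B0$. By (16) and Lemma 2.1, a greedy policy $\pi_0$ for $\mathcal B^j0$ with $j=\lceil\log_2(\Lambda+1)\rceil$ is $1$-optimal.

For $l\ge1$, start in $\Sigma_l$ from the policy that always stops. A *sweep* applies Lemma 3.1 to the current policy once for each guide $\hat\pi_k$, $k<l$, and merges the results. Let $E_j$ be $V_l$ minus the value after $j$ sweeps. Then
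$$E_0\le(\Lambda+1)H,\qquad E_{j+1}\le\min_{k<l}\mathcal K_{\hat\pi_k}E_j+\delta.$$
If $E_j\le\theta_jH$ with $\theta_j\ge\delta$, then (17) gives
$$E_{j+1}\le\theta_jH-(\theta_j-\delta)\le\theta_{j+1}H,\qquad \theta_{j+1}-\delta:=(1-1/\bar H)(\theta_j-\delta).$$
After $\lceil\bar H\ln((\Lambda+1)/\delta)\rceil=\mathcal O(L^4)$ sweeps the error is at most $2\delta\bar H=1/8$. Call the resulting policy $\pi_l$. There are $L$ levels and at most $L$ guides in a sweep, which gives the stated count.

Finally, put $\pi=\pi_L$ and $w=v^L_\pi$. By (16), $w\ge v^*-1/8\ge-1/8$. The equation for $w$ yields
$$r_\pi+P_\pi w-w=\frac{1-\beta_L}{\beta_L}(w-\Lambda)\ge-2\Lambda2^{-L}\ge-\frac1{4T}.$$
Lemma 2.1 gives $v_\pi\ge w-1/4\ge v^*-3/8$. □

## 4. The algorithm for (1) and its cost

Let $R$ be a bound on all $|r_a(z)|$, and let $\varepsilon>0$.

**Algorithm Solve$(m,\varepsilon)$**

Step 1. Choose any policy $\pi$, and set $\Delta=2TR$.

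Step 2. If $\Delta\le\varepsilon$, return $\pi$ and $v_\pi$.

Step 3. Shift the system by $v_\pi$, divide its rewards by $\Delta$, and add a stop action at each node.

Step 4. Apply Theorem 3.3 to this system, using Solve$(m-1,\cdot)$ for the inner calls. Let $h$ be the value of the policy obtained.

Step 5. Replace $\pi$ by a greedy policy of the original system for $v_\pi+\Delta\max\{h,0\}$. Halve $\Delta$ and go to Step 2.

Let $\operatorname{nnz}(P)$ be the number of non-zero entries of $P$, and put
$$\Gamma=\log_2\big(2+nT(1+R/\varepsilon)\big),\qquad N=d\,(n+\operatorname{nnz}(P)).$$
Below, $C_m$ and the constants in $\mathcal O_m$ depend only on $m$.

**Theorem 4.1.** *Let Assumptions A1 and A2 hold. In exact arithmetic, Algorithm Solve returns a policy $\pi$ with*
$$0\le v^*-v_\pi\le\varepsilon.$$
*It solves at most $C_m\Gamma^{20m}$ linear systems and performs at most $C_mN\Gamma^{20m}$ other arithmetic operations and comparisons. Each linear system has matrix $I-Q$ or its transpose, where $Q$ is substochastic, has order $\mathcal O_m(n)$ and $\mathcal O_m(\operatorname{nnz}(P))$ non-zero entries, and satisfies $\|(I-Q)^{-1}\|_\infty\le T$.*

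*Proof.* We use induction on $m$, with nothing to compute for $m=0$.

We claim that $v^*-v_\pi\le\Delta$ at each visit to Step 2. This holds initially because all policy values are bounded by $TR$ in absolute value. Given the claim, the shifted and scaled system has solution $(v^*-v_\pi)/\Delta\in[0,1]$. Adding the stop action does not change this solution, so Step 3 produces a normalized system.

Let $\mathcal B'$ be the operator of that system without the added action, and put $h^+=\max\{h,0\}$. We have $\mathcal B'0\ge0$ and $h\le\max\{0,\mathcal B'h\}$, and hence $h^+\le\mathcal B'h^+$. By Lemma 2.1 and Theorem 3.3, the new policy has error at most $3\Delta/8\le\Delta/2$. This proves the claim and the error bound.

Steps 2–5 are executed $\mathcal O(\Gamma)$ times. Each execution applies Theorem 2.3 $\mathcal O(L^6)$ times, with $B/\delta=\mathcal O(L^4)$, $K=\mathcal O(L)$ and $mn$ sites. The number of inner calls and of linear solves outside them is therefore
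$$\mathcal O_m\big(\Gamma\cdot L^6\cdot L^8\cdot L^3\cdot\Gamma^2\big)=\mathcal O_m(\Gamma^{20}).$$
Forming the derived systems, updating weights and choosing greedy actions take $\mathcal O_m(N\Gamma^{20})$ operations.

An inner call has $m-1$ modes, $mn$ sites, at most $d+1$ actions at a node and the same $T$. Its dominating matrix has at most $m^2\operatorname{nnz}(P)$ non-zero entries.

Its rewards arise from normalized rewards of size at most $3TR/\varepsilon$. They are changed by a bounded number of shifts by policy values, and by adding terms involving $\Lambda$, a policy value, $\lambda_j\le2mnB$ and $Gp_k\le2TB$. Its tolerance is $\delta/(16T)$. Thus its parameter $\Gamma$ is $\mathcal O_m(\Gamma)$, and the induction hypothesis gives both cost bounds.

Every $Q$ that occurs is a dominating matrix, a policy matrix or a principal submatrix of a policy matrix of one of the derived systems. Its stated properties follow from A1, A2 and Lemma 2.1. □

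We now allow inexact linear solves. We use the following result of Ahmadinejad, Jambulapati, Saberi and Sidford [1, Theorems 2 and 5]. Let $Q\ge0$ have spectral radius less than one, and let $\bar N$ bound its order and its number of non-zero entries. Let $\bar T$ bound the $1$-norm and the $\infty$-norm of $(I-Q)^{-1}$. Then a randomized algorithm solves a system with matrix $I-Q$ to relative Euclidean residual $\xi$, with probability bounded away from zero, in $\bar N^{1+o(1)}\log^{\mathcal O(1)}(\bar N\bar T/\xi)$ operations. Since residuals can be checked, a failed solve can be repeated.

**Corollary 4.2.** *Let $m$ be fixed and let Assumptions A1 and A2 hold. An $\varepsilon$-optimal policy, and a vector within $\varepsilon$ of $v^*$ in the maximum norm, can be computed with an expected number of*
$$N^{1+o(1)}\,\Gamma^{20m+\mathcal O(1)}$$
*arithmetic operations.*

*Proof.* For the matrices in Theorem 4.1 we may take $\bar T=\mathcal O_m(nT)$. It suffices to show that solves of accuracy $\xi=2^{-C_m\Gamma}$ are enough when $C_m$ is large.

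Policies and penalties are stored explicitly, so all transition rows are exact. Each reward, value, flow and load is obtained from the stored data by a bounded number of successive solves. It is therefore known to within some $\xi'=2^{\mathcal O_m(\Gamma)}\xi$. These quantities are used in four ways.

*Inner calls and greedy choices.* Perturbing the rewards by $\xi'$ changes the optimality gap of any policy by at most $2T\xi'$. A greedy choice made from perturbed data loses $\mathcal O(\xi')$ at each node, and hence $\mathcal O(T\xi')$ in value by Lemma 2.1.

*Doubling.* In Lemma 2.2, use a computed lower bound $\hat g$ for $g$ and a computed upper bound for $Cp$. Double where the former exceeds the latter, and put $\theta=t/\hat g$. At these sites $Cp\le\hat g\le g$, so (6) remains valid. At the other sites $g-Cp\le4\xi'$, which adds $\mathcal O(T\xi')$ to (5).

*Weights and flows.* Update the weights with the computed loads, truncated to $[0,1]$, and use a computed upper bound for $\alpha$. Then $x\ge0$, and (10) holds for the exact loads up to $\mathcal O(\rho\xi')$. Read the policy off a non-negative approximation to $x$. This approximation satisfies (7), and hence (8), with a perturbed $\nu$. So (11) holds up to $2^{\mathcal O_m(\Gamma)}\xi$.

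*Removing sites.* Add the above error bounds to $\bar u$, so that $\bar u\ge u^*$ still holds, and enlarge the removal threshold accordingly.

It follows that Theorem 2.3, Lemma 3.1 and each sweep hold with an extra error $2^{\mathcal O_m(\Gamma)}\xi$. Running Theorem 2.3 with $\delta/2$ absorbs it. One extra iteration absorbs the error in $\pi_0$, and the gap between $3/8$ and $1/2$ absorbs that in Step 5. Finally, run the algorithm with $\varepsilon/2$ and evaluate the resulting policy to accuracy $\varepsilon/2$. □

## 5. Examples

Let $A$ be a non-singular M-matrix that is weakly diagonally dominant by rows. Dividing each row by its diagonal entry turns $A$ into $I-P$ with $P$ substochastic. For instance, for the unsymmetric upwind matrix of [17, Test 2] with mesh size $h$, comparison with the first coordinate function gives $T\le4h^{-2}+2h^{-1}$. For bounded data and $h,\varepsilon\le1/2$, this gives $\Gamma=\mathcal O(\log(1/(h\varepsilon)))$.

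**Example 1 (double obstacles).** Consider the bounded complementarity problem of [17] with the affine mapping $f(x)=(I-P)x-q$ and bounds $b\le x\le c$. The equations
$$v_1=\max\{q+Pv_1,\ b+Pv_2\},\qquad v_2=\max\{Pv_2,\ q-c+Pv_1\}$$
form a system with two modes. Subtraction shows that $x=v_1-v_2$ satisfies $x=\min\{c,\max\{b,q+Px\}\}$. So $x$ solves the double obstacle problem.

**Example 2 (interconnected obstacles).** Discretize Problem 1.1 with the matrix $A$. We may also add a different non-negative diagonal matrix in each mode, representing mode-dependent discounting. After row scaling, mode $j$ has a matrix $I-P_j$ with $0\le P_j\le P$ and a right-hand side $q_j$. Suppose $k_{ii}=0$ and $k_{il}\le k_{ij}+k_{jl}$. Then
$$v_i=\max_j\{q_j+P_jv_j-k_{ij}\}$$
is a system with $m$ modes.

Its solution satisfies $v_i\ge q_i+P_iv_i$ and, by the triangle inequality, $v_i\ge v_j-k_{ij}$. If the maximum is attained at $j=i$, the first inequality is an equality. If it is attained at $j\ne i$, the second one is. Hence $v$ solves the discretized Problem 1.1. For fixed $m$, Theorem 4.1 and Corollary 4.2 apply however small the switching costs are.

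**Example 3 (storage, inventory and trading).** Let the mode be one of $m$ stock levels or positions. Let the site describe prices, demand and time, with $P$ including any discounting. A1 holds whenever decisions do not affect the evolution of the site. The rewards and feasible moves are otherwise arbitrary. Thus expected total profit can be maximized under fixed and proportional transaction costs, rate limits and random yields. Over a finite horizon, $T$ may be taken as the number of dates.

## 6. Conclusions

We have shown that a Bellman system with a fixed number of modes, dominated by a common transient Markov chain, can be solved to high accuracy with polylogarithmically many sparse M-matrix systems. The reduction to M-matrix solves, which [17] carries out for each Newton step of a double obstacle problem, thus has a counterpart with a global complexity bound for optimal switching and related systems.

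The result is theoretical. The exponent $20m$ and the constants are large, and we have made no numerical experiments. Assumption A1 excludes control of the drift or diffusion, and the proof does not cover general min–max systems. We leave open whether the dependence on $m$ can be made polynomial.
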